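# Sample–Memory Trade-offs for Varying Coefficient Expectile Regression with Grouped Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online least squares can be computed from a few running sums that do not depend on the order of the data. We ask how large such a summary must be for varying coefficient expectile regression at a level $\tau\ne1/2$. The model is correctly specified, with $p$ covariates and coefficient functions in a Sobolev space $H^s([0,1]^d)$, $s>d/2$. The design density is bounded above and below, and the noise has bounded conditional density and variance. Up to logarithmic factors, we prove that an order-invariant algorithm can attain the minimax rate with $n^{1-3\omega}$ bits and no fewer, where
$$\omega=\min\Big\{\frac{2s}{(2s+d)(p+4)},\ \frac1{p+d+4}\Big\}.$$
Least squares needs only $n^{d/(2s+d)}$ bits. The lower bound holds for every one-pass algorithm when an i.i.d. sample arrives sorted by a binary label. We also show that surplus observations can replace memory, down to a floor. With enough data, squared error $\delta^2$ takes $\delta^{-d/s-1/2}$ bits for every fixed $p$, again up to logarithms. We determine the whole trade-off between these two regimes when $p\le1$ and $s\le2$, and when $p=0$ and $d=1$. In the other cases our intermediate bounds need not match.

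## 1 Introduction

Expectile regression (ER; Newey and Powell, 1987) describes a conditional distribution through the minimizers of the loss $\eta(u)u^2$, where $\eta(u)=|\tau-\mathbb I(u<0)|$. The derivative of this loss is $\psi(u)=2\eta(u)u$. It is linear when $\tau=1/2$ and has a kink at the origin otherwise. We study the varying coefficient model
$$Y=\mathbf Z^\top\boldsymbol\beta^*(X)+\varepsilon,\qquad \mathbb E\{\psi(\varepsilon)\mid X,\mathbf Z\}=0,\tag{1}$$
where $X\in[0,1]^d$ and $\mathbf Z=(1,Z_1,\dots,Z_p)^\top$.

Dong, Song and Wang (2026) estimate $\boldsymbol\beta^*$ in one pass by functional stochastic gradient descent (FSGD) in a reproducing kernel Hilbert space (RKHS). They choose gradient steps on the ground that the asymmetric loss does not admit the closed-form recursions of least squares. Their algorithm stores $O(n)$ numbers, and their theory requires i.i.d. arrivals.

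Least-squares recursions give the same answer in every order. This matters when records are stored in groups. For example, the cryptocurrency archive in that paper is organized by trading pair, while the fitted model pools all pairs. We ask how far the $O(n)$ storage can be reduced if an ER estimator must also tolerate such an order. The estimator only has to be statistically accurate. It need not reproduce a batch fit.

The closest statistical lower bounds concern least squares. Zhang and Simon (2022) and Quan and Lin (2024) show, for $d=1$, that the minimax rate requires of order $n^{1/(2s+1)}$ bits, and they give estimators that nearly attain this bound. This is the cost of storing the estimate itself. For linear ER, Cao et al. (2026) construct a renewable estimator for homogeneous streams, and Cao and Wang (2026) allow abnormal batches.

Larger lower bounds are known for sketching a non-polynomial loss on a worst-case data set. Building on Bourgain, Lindenstrauss and Milman (1989), Matoušek (1996) and Andoni et al. (2020), Li, Lin and Woodruff (2023) show that evaluating a hinge loss to accuracy $\epsilon$ in fixed dimension $D$ takes $\epsilon^{-2D/(D+3)}$ bits, up to logarithms. Such bounds do not carry over to model (1), because correct specification helps the algorithm in two ways. First, the estimating equation holds at every covariate value, so most of the covariate space can be ignored. Second, the scores of the groups must cancel at every covariate value, so a later group reveals information about an earlier one. We measure how much these two effects save.

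Our main contributions are as follows. They hold under Assumptions 1 and 2 below, for fixed $\tau\neq1/2$, $p$, $d$ and $s$, and up to logarithmic factors.

- **Memory needed for the minimax rate.** The answer is $n^{1-3\omega}$ bits, both for order-invariant algorithms and for arbitrary algorithms on streams with two groups. Smoothness beyond $s=(p+4)/2$ does not reduce it.
- **Surplus data replace memory.** At a fixed accuracy $\delta$, the memory falls to $\delta^{-d/s-1/2}$ bits as the stream grows, and no further. The exponent no longer involves $p$, but the memory still exceeds that of least squares by a factor $\delta^{-1/2}$.
- **The complete trade-off in low dimension.** For $p\le1$ and $s\le2$, and for $p=0$ and $d=1$, our bounds match at every sample size between these regimes. This covers the exponential kernel with one covariate.

Section 2 constructs the estimator. Section 3 states the lower bound and its consequences. Section 4 specializes them to the exponential kernel, and Section 5 discusses what remains open. All proofs are in the appendices.

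## 2 Online Estimation via Order-Invariant Summaries

Write $W=(X,Z_1,\dots,Z_p)$ and $m=d+p$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$ depend only on $\tau,p,d,s$ and the constant $A$ below, and may change between lines. A number is *dyadic* if it is an integer power of 2.

### 2.1 Preliminaries on the Model and Memory

**Assumption 1.** The vector $W$ takes values in $[0,1]^m$, with a density between $1/A$ and $A$. For some $s>d/2$, every component of $\boldsymbol\beta^*$ has $H^s([0,1]^d)$ norm at most $A$.

**Assumption 2.** Model (1) holds, $\mathbb E(\varepsilon^2\mid W)\le A$, and $\varepsilon$ has a conditional density with values in $(0,A]$.

Let $\mathcal P$ be the class of these laws. We take $A$ to be a sufficiently large constant, depending on $\tau,p,d,s$. The risk of an estimator is $\mathbb E\int\|\widehat{\boldsymbol\beta}(x)-\boldsymbol\beta^*(x)\|^2dx$.

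**Remark 1.** Up to equivalence of norms, $H^s$ is the RKHS of a Matérn kernel, whose eigenvalues decay with exponent $\nu=2s/d$. The exponential kernel used by Dong et al. (2026) has $d=s=1$. Every law in $\mathcal P$ satisfies their Assumptions 5 and 6 on the noise and covariates.

An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$. Each new state is a measurable function of the old state, the new observation, the time and a random seed. The output is a function of the final state and the seed. The seed is independent of the data, and neither it nor computation is charged.

An algorithm is *order-invariant* if permuting any fixed data sequence leaves the law of its output unchanged. Estimators computed from running sums have this property.

To form a *grouped stream*, draw $n$ i.i.d. triples $(G_i,Y_i,W_i)$ such that $G_i\in\{1,2\}$ and the law of $(Y_i,W_i)$ lies in $\mathcal P$. Present the observations with label 1 first and then those with label 2, each in the order drawn. The target is $\boldsymbol\beta^*$ of the pooled law.

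We consider the least number of bits that guarantees risk at most $\delta^2$ in each of three settings:

- $S_{\rm iid}(n,\delta)$: any algorithm, on all i.i.d. streams from $\mathcal P$;
- $S_{\rm grp}(n,\delta)$: any algorithm, on all grouped streams;
- $S_{\rm inv}(n,\delta)$: an order-invariant algorithm, on all i.i.d. streams from $\mathcal P$.

An i.i.d. stream is a grouped stream with a constant label, and a grouped stream is a permuted i.i.d. sample. Hence $S_{\rm iid}\le S_{\rm grp}\le S_{\rm inv}$.

Even with unlimited memory, risk $\delta^2$ requires of order $n_\delta$ observations (Stone, 1982). We measure the surplus of data by $\Lambda$, where
$$n_\delta=\delta^{-2-d/s},\qquad \Lambda=n/n_\delta .$$

### 2.2 Online Binned Estimator

Suppose that $\Lambda\ge1$ and $\delta$ is small. Define
$$\overline r=\max\Big\{\delta^{1/2},\ \Big(\frac{\delta^2}{\Lambda}\Big)^{\frac1{p+4}},\ \Big(\frac{\delta^{2+d/s}}{\Lambda}\Big)^{\frac1{p+d+4}}\Big\}.\tag{2}$$
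Choose dyadic numbers $h\in(\delta^{1/s}/2,\delta^{1/s}]$ and $\rho\in[\overline r,2\overline r)$.

**Local polynomials.** Partition $[0,1]^d$ into cells $I_j=x_j+h[0,1]^d$. Let $\mathbf P$ be an orthonormal basis of the polynomials of degree less than $s$ on $[0,1]^d$, with first element 1. On $I_j$ we use the features
$$\mathbf U=\mathbf U(W)=\mathbf Z\otimes\mathbf P\{(X-x_j)/h\}.$$
Their coefficients range over the grid $\mathcal B$ of mesh $1/n$ in a ball of sufficiently large constant radius.

**Retained covariate values.** Partition $I_j\times[0,1]^p$ into *columns*, with side $\min(h,\rho)$ in each $x$ coordinate and $\rho$ in each $z$ coordinate. Fix a small dyadic constant $c_0$. After rescaling $I_j$ to the unit cube, group the columns into congruent *blocks*, whose side in each coordinate is the larger of $c_0$ and the column side.

Keep any $\lceil\rho^4/\delta^2\rceil$ columns of each block, or all of them if there are fewer. Let $T_j$ be the union of the kept columns in the original coordinates, and put $N=n\operatorname{vol}(T_j)$. This number does not depend on $j$.

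**Boxes.** Fix an integer $A_1>\sup_{w,\mathbf b\in\mathcal B}|\mathbf U(w)^\top\mathbf b|$ of constant size. Divide the response axis into intervals of length $\rho$ covering $[-A_1,A_1]$ and two half-lines. A *box* $B$ is the product of a kept column and one of these sets. Choose a point $(w_B,y_B)\in B$, and set $\eta_B(\mathbf b)=\eta\{y_B-\mathbf U(w_B)^\top\mathbf b\}$.

Replacing the weight of an observation in $B$ by $\eta_B(\mathbf b)$ changes its score by
$$e_i(\mathbf b)=\psi(Y_i-\mathbf U_i^\top\mathbf b)-2\eta_B(\mathbf b)(Y_i-\mathbf U_i^\top\mathbf b).$$
We estimate the sum of these errors from a subsample drawn at rate $\pi=\min\{1,\rho^3\log n/(N\delta^2)\}$.

> **Algorithm 1: Online binned estimation for varying coefficient ER**
>
> 1. Discard each observation that lies in no box.
> 2. For an observation in box $B$, add $\mathbf U_i\mathbf U_i^\top$ to $\mathbf H_B$ and $\mathbf U_iY_i$ to $\mathbf v_B$. Both sums start at zero.
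> 3. Independently with probability $\pi$, also store $(B,\mathbf U_i,Y_i)$.
> 4. At the end of the stream, let $\widehat{\mathbf b}_j$ minimize over $\mathcal B$ the norm of
> $$\widetilde{\mathbf g}_j(\mathbf b)=\frac2N\sum_{B\text{ over }T_j}\eta_B(\mathbf b)(\mathbf v_B-\mathbf H_B\mathbf b)+\frac1{N\pi}\sum_{i\text{ stored},\,W_i\in T_j}e_i(\mathbf b)\mathbf U_i .$$
> 5. Return the piecewise polynomial with coefficients $\widehat{\mathbf b}_j$ on $I_j$.

Once its box is identified, each $(\mathbf U_i,Y_i)$ is rounded to multiples of $n^{-3}$. The algorithm returns zero if some $|Y_i|$ exceeds $n$, or if more than $Cn_\delta\rho^3\log n$ observations are selected for storage. Ties are broken by a fixed rule. The algorithm is therefore order-invariant.

**Remark 2.** Exact moments on boxes, combined with sampling for the boxes cut by a hyperplane, appear in Matoušek (1996), Andoni et al. (2020) and Li et al. (2023). The correction term is a control variate, as in Quiroz et al. (2019). The step that uses model (1) is the removal of whole columns. A longer stream supplies the required observations from fewer columns.

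### 2.3 Non-asymptotic Analysis of the Online Estimator

**Theorem 1 (Memory upper bound).** *Under Assumptions 1 and 2, for every $\tau\in(0,1)$ there are constants $\delta_0,\Lambda_0,C$ such that, for $\delta\le\delta_0$ and $\Lambda\ge\Lambda_0$,*
$$S_{\rm inv}(n,\delta)\le C\,n_\delta\,\overline r^{\,3}\log^2n .$$
*The bound is attained by Algorithm 1, run with a constant multiple of $\delta$.*

For comparison we record the two easy cases. They follow by standard arguments; compare Zhang and Simon (2022) and Quan and Lin (2024).

**Proposition 2 (Benchmarks).** *Under the same conditions,*
$$c\,\delta^{-d/s}\le S_{\rm iid}(n,\delta)\le C\delta^{-d/s}\log n .$$
*If $\tau=1/2$, the same bounds hold for $S_{\rm inv}(n,\delta)$.*

## 3 Memory Lower Bounds via Grouped Streams

### 3.1 Lower Bound for All One-Pass Algorithms

Define
$$\underline r=\max\Big\{\delta^{1/2},\ \Big(\frac{\delta^2}{\Lambda^{p}}\Big)^{\frac1{p+4}},\ \Big(\frac{\delta^{2+d/s}}{\Lambda^{p+d}}\Big)^{\frac1{p+d+4}}\Big\}.\tag{3}$$
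This differs from (2) only in the powers of $\Lambda$.

**Theorem 3 (Memory lower bound).** *Let $\tau\ne1/2$. Under Assumptions 1 and 2 with $A$ sufficiently large, there are constants $\delta_0,c$ such that, for $\delta\le\delta_0$ and $\Lambda\ge1$,*
$$S_{\rm grp}(n,\delta)\ge\frac{c\,n_\delta\,\underline r^{\,3}}{\log(1/\delta)} .$$
*This holds even if $W$ is uniform, the label is a fair coin independent of $W$, and the noise is uniformly sub-Gaussian.*

**Remark 3 (Idea of the proof).** The kink of $\psi$ lets the first group encode many signs in its expected score, one for each pair of a cell and a hyperplane. The second group moves the pooled expectile close to one of these hyperplanes. Estimating $\boldsymbol\beta^*$ then recovers the signs on that hyperplane, as in the indexing problem (Kremer, Nisan and Ron, 1999).

The difficulty is that the hyperplanes cross. To make (1) hold exactly, the second group must cancel the contributions of all the other hyperplanes, so its law depends on their signs. We show that this leak is dominated by a single noisy copy of the sign vector, common to all hyperplanes. The proof correlates the noises of the different possible second groups, a device familiar from the broadcast channel converse of Sato (1978).

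### 3.2 Sharp Memory Requirements

Write $a\approx b$ if $a/b$ and $b/a$ are both at most $C\log^2n$.

**Theorem 4 (Matching bounds).** *Under the conditions of Theorems 1 and 3, let $S$ be either $S_{\rm grp}(n,\delta)$ or $S_{\rm inv}(n,\delta)$.*

1. ***Minimax rate.*** *If $\delta^2=C'n^{-2s/(2s+d)}$ for a fixed, sufficiently large $C'$, then, with constants also depending on $C'$,*
$$S\approx n^{1-3\omega},\qquad \omega=\min\Big\{\frac{2s}{(2s+d)(p+4)},\ \frac1{p+d+4}\Big\}.$$
2. ***Abundant data.*** *If $\Lambda\ge\delta^{-p/2-d(1/2-1/s)_+}$, then $S\approx\delta^{-d/s-1/2}$.*
3. ***Complete trade-off.*** *If $p\le1$ and $s\le2$, or if $p=0$ and $d=1$, then $S\approx n_\delta\overline r^{\,3}$ for every $\Lambda\ge\Lambda_0$.*

**Remark 4 (Saturation in smoothness).** The second term in $\omega$ is the minimum exactly when $s\ge(p+4)/2$. From that point on, the memory is $n^{(p+d+1)/(p+d+4)}$, although the least-squares exponent $d/(2s+d)$ tends to zero as $s$ grows. In this range the cells are wider than the boxes, so the unknown slope in $x$ must be resolved as well.

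**Remark 5 (Limits on improving linear storage).** The exponent $1-3\omega$ is always below one. It tends to one as $p\to\infty$, and also as $d\to\infty$ with $\nu=2s/d$ fixed. So the eigenvalue decay of the kernel determines the statistical rate, but it does not by itself give any bound $n^{1-c}$ on the size of a rate-optimal order-invariant summary.

## 4 Application to the Exponential Kernel

Take $d=s=1$, so that the minimax risk has order $n^{-2/3}$. The table gives the bits needed to attain it, up to logarithms. The simulations of Dong et al. (2026) have $p=2$, and their data analysis has $p=3$.

| Setting | $p=0$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| i.i.d. order, any $\tau$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| grouped, $\tau=1/2$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| grouped, $\tau\ne1/2$ | $n^{1/2}$ | $n^{3/5}$ | $n^{2/3}$ | $n^{5/7}$ |

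For $p=1$ and $\tau\ne1/2$, Theorem 4 gives
$$S_{\rm grp}(n,\delta)\approx n^{-3/5}\delta^{-18/5}+\delta^{-3/2}\qquad(n\ge\Lambda_0\delta^{-3}).$$
At a fixed accuracy, the memory thus decreases like $n^{-3/5}$ until $n$ reaches $\delta^{-7/2}$, and it is flat afterwards.

## 5 Discussion

We have determined, up to logarithms, the memory needed for varying coefficient ER on grouped streams at the minimax rate and with abundant data. The extra cost requires both the asymmetric loss and the loss of i.i.d. order. In particular, Theorem 3 does not apply to FSGD on an i.i.d. stream, since FSGD is not order-invariant.

Three questions remain open. First, outside the cases in Theorem 4, a polynomial gap can remain between (2) and (3) for intermediate $\Lambda$, and we have not closed it. Second, our hard densities are bounded but oscillate on a scale that shrinks with $\delta$. Uniformly smooth densities within each group may allow less memory. Third, we treat estimation in $L_2$ only, and we have not determined the memory needed for confidence intervals.

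## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

We show that Algorithm 1 has risk at most $C\delta^2$ when $\Lambda\ge1$, and that it uses at most $Cn_\delta\rho^3\log^2n$ bits. Replacing $\delta$ by a small constant multiple then proves the theorem.

**Step 1: memory.** Since $\rho^2\ge\delta$, each cell has at most $C\rho^4/\delta^2$ kept columns. Each column has at most $C/\rho$ boxes. There are therefore at most $Cn_\delta\rho^3$ boxes. Each box and each stored observation takes $O(\log n)$ bits, which gives the memory bound.

The expected subsample size is at most $Ch^{-d}N\pi\le Cn_\delta\rho^3\log n$, and $n_\delta\rho^3\ge1$. By Chernoff's inequality, a cap with a large enough constant is exceeded with probability at most $1/n$. Also $\mathbb P(\max_i|Y_i|>n)\le C/n$. The estimator and the target are bounded, so events of probability $O(1/n)$ contribute $O(\delta^2)$ to the risk.

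Outside these events, rounding changes $\widetilde{\mathbf g}_j$ by at most $C/n$, uniformly in $\mathbf b$. This holds because $\psi$ is Lipschitz and because $N\pi\ge c$, by (4) below. We carry this error to Step 5 and otherwise work with unrounded data.

**Step 2: the retained design.** If all columns are kept, then $N=nh^d\ge c\delta^{-2}$. Otherwise $N\ge\delta^{-2}\min(nh^d\rho^{p+4},n\rho^{m+4})$, and the minimum is at least $c$ by (2). In both cases,
$$N\ge c\delta^{-2}.\tag{4}$$

After rescaling, the uniform law on $T_j$ gives equal mass to all cubes of the grid with side $c_0$. Indeed, all blocks have equal mass, and the columns span a block in every coordinate where the block is wider than $c_0$. The mean of $\mathbf U\mathbf U^\top$ under this law is thus within $Cc_0$ of its mean over $[0,1]^m$, which is positive definite. For small $c_0$, its eigenvalues are at least $c$.

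Define
$$\widehat{\mathbf g}_j(\mathbf b)=\frac1N\sum_{i:W_i\in T_j}\psi(Y_i-\mathbf U_i^\top\mathbf b)\mathbf U_i,\qquad \mathbf g_j=\mathbb E\,\widehat{\mathbf g}_j .$$
Both slopes of $\psi$ are positive. By Assumption 1, $\mathbf g_j$ is therefore $C$-Lipschitz and satisfies
$$(\mathbf b-\mathbf b')^\top\{\mathbf g_j(\mathbf b')-\mathbf g_j(\mathbf b)\}\ge c\|\mathbf b-\mathbf b'\|^2.\tag{5}$$

**Step 3: approximation.** Let $\mathbf b_j^*$ be the coefficients of the $L_2(I_j)$ projection of $\boldsymbol\beta^*$ onto the polynomials. They are bounded, because $H^s$ embeds in $L_\infty$. Let $\alpha_j$ be the supremum norm of the projection error on $I_j$.

The Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give $\alpha_j\le Ch^{s-d/2}|\boldsymbol\beta^*|_{H^s(I_j)}$. Since (1) holds conditionally on $W$, we obtain
$$\sum_jh^d\alpha_j^2\le C\delta^2,\qquad\|\mathbf g_j(\mathbf b_j^*)\|\le C\alpha_j.\tag{6}$$

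Let $\|\mathbf b\|_\circ$ be the norm of the coefficients of the nonconstant polynomials, and put $o_j=\min(1,\rho/h)\|\mathbf b_j^*\|_\circ$. Set $s_0=\min(1,s/2)$. Since $s-s_0>d/6$, the space $H^s$ embeds in $W^{s_0,3}$. Let $\bar{\boldsymbol\beta}_j$ be the mean of $\boldsymbol\beta^*$ on $I_j$. The Bessel, Jensen and Poincaré inequalities give
$$\sum_jh^d\|\mathbf b_j^*\|_\circ^3\le\sum_j\int_{I_j}\|\boldsymbol\beta^*-\bar{\boldsymbol\beta}_j\|^3\le Ch^{3s_0}.$$
Moreover, $\min(1,\rho/h)h^{s_0}\le\rho$. This is immediate if $s_0=1$, and otherwise follows from $h^{s/2}\le\delta^{1/2}\le\rho$. Hence
$$\sum_jh^do_j^3\le C\rho^3.\tag{7}$$

**Step 4: stochastic errors.** Let $\Xi_j=\max_{\mathbf b\in\mathcal B}\|\widehat{\mathbf g}_j(\mathbf b)-\mathbf g_j(\mathbf b)\|$. At $\mathbf b=0$, the deviation has second moment at most $C/N$. In each coordinate, the increments from $\mathbf b=0$ are Lipschitz functions of $\mathbf U_i^\top\mathbf b$ that vanish at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), with independent signs $\sigma_i$, give
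$$\mathbb E\,\Xi_j^2\le\frac CN+\frac C{N^2}\,\mathbb E\Big\|\sum_{i:W_i\in T_j}\sigma_i\mathbf U_i\Big\|^2\le\frac CN\le C\delta^2.\tag{8}$$

The error $e_i(\mathbf b)$ vanishes unless the residuals at $(W_i,Y_i)$ and at $(w_B,y_B)$ lie on different sides of zero. This cannot happen in an unbounded box. In a bounded box the two residuals differ by at most
$$\varrho=\varrho(\mathbf b)=C\{\rho+\min(1,\rho/h)\|\mathbf b\|_\circ\},$$
where we take $C\ge1$. Thus $|e_i(\mathbf b)|\le2\varrho\,\mathbb I(|Y_i-\mathbf U_i^\top\mathbf b|\le\varrho)$.

With sampling indicators $\zeta_i$, we have
$$\widetilde{\mathbf g}_j(\mathbf b)-\widehat{\mathbf g}_j(\mathbf b)=\frac1N\sum_{i=1}^n\Big(\frac{\zeta_i}\pi-1\Big)e_i(\mathbf b)\mathbf U_i\,\mathbb I(W_i\in T_j).$$
This is zero if $\pi=1$. Otherwise it is a sum of independent centered terms, each bounded by $C\varrho/(N\pi)$. Their total variance is at most $C\varrho^3/(N\pi)$, because the noise density is bounded.

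There are polynomially many pairs $(j,\mathbf b)$ in $n$. By Bernstein's inequality, with probability at least $1-1/n$ all of them satisfy
$$\|\widetilde{\mathbf g}_j(\mathbf b)-\widehat{\mathbf g}_j(\mathbf b)\|\le C\{\delta(\varrho/\rho)^{3/2}+\delta^2\varrho/\rho^3\}\le C\delta(\varrho/\rho)^{3/2}.$$
The last step uses $\delta\le\rho^2$. Now $\varrho\le C(\rho+o_j+\|\mathbf b-\mathbf b_j^*\|)$, the set $\mathcal B$ is bounded, and $\delta\rho^{-3/2}\le\delta^{1/4}$. Therefore
$$\|\widetilde{\mathbf g}_j(\mathbf b)-\widehat{\mathbf g}_j(\mathbf b)\|\le C\delta\{1+(o_j/\rho)^{3/2}\}+C\delta^{1/4}\|\mathbf b-\mathbf b_j^*\|.\tag{9}$$

**Step 5: risk.** Let $\mathbf b_j'$ be the grid point nearest to $\mathbf b_j^*$. By definition, $\|\widetilde{\mathbf g}_j(\widehat{\mathbf b}_j)\|\le\|\widetilde{\mathbf g}_j(\mathbf b_j')\|$. Combining this with (5), (6) and (9) gives
$$\|\widehat{\mathbf b}_j-\mathbf b_j^*\|\le C\{\alpha_j+\Xi_j+n^{-1}+\delta+\delta(o_j/\rho)^{3/2}\}+C\delta^{1/4}\|\widehat{\mathbf b}_j-\mathbf b_j^*\|.$$
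For small $\delta$, the last term can be absorbed on the left. Square the inequality, multiply by $h^d$, and sum over $j$. By (6)–(8), the risk is at most $C\delta^2$. ∎

### A.2 Proof of Proposition 2

If $\tau=1/2$, then $\eta_B\equiv1/2$ and $e_i\equiv0$. Algorithm 1 then needs only one pair of sums per cell and no subsample. This takes $Ch^{-d}\log n$ bits.

For i.i.d. order and any $\tau$, take $T_j=I_j\times[0,1]^p$. At the $t$-th visit to cell $j$, add $\gamma_t\psi(Y-\mathbf U^\top\mathbf b)\mathbf U$ to its coefficient vector $\mathbf b$. Then project onto the parameter ball and round to mesh $n^{-2}$. Let $u_t$ be the mean squared distance to $\mathbf b_j^*$ after $t$ visits. By (5) and (6),
$$u_t\le(1-c\gamma_t)u_{t-1}+C(\gamma_t\alpha_j^2+\gamma_t^2+n^{-2}).$$
With $\gamma_t=2/\{c(t+1)\}$, induction gives $u_t\le C\{\alpha_j^2+(t+1)^{-1}\}$. The number $N_j$ of visits is binomial, so $\mathbb E(N_j+1)^{-1}\le C/(nh^d)$. The risk is thus at most $C\delta^2$, with $Ch^{-d}\log n$ bits. We rescale $\delta$ as before.

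The lower bound is proved at the end of Section B.2. ∎

## Appendix B. Proofs of the Lower Bounds

Fix a smooth function $\chi$, compactly supported in $(-2,2)$, with $\chi=1$ on $[-1,1]$ and $\int u^i\chi(u)\,du=0$ for $0\le i<m$. Such a function exists, since the moments can be corrected on $(1,2)$. Its Fourier transform satisfies $|\widehat\chi(\xi)|\le C\min(|\xi|^m,|\xi|^{-2})$.

### B.1 An Inequality for Ridge Functions

The next lemma controls the interference between hyperplanes. It is related to the upper frame bound for ridgelets (Candès, 1999). We need the explicit factor $1/\lambda$.

**Lemma 5.** *Let $\lambda\ge1$, let $c_{\mathbf k}$ be real numbers, and let $(b_{\mathbf k,l})$ be finitely supported. Then*
$$\int_{[0,1]^m}\Big\{\sum_{\mathbf k\in\mathbb Z^m\setminus\{0\}}\sum_{l\in\mathbb Z}b_{\mathbf k,l}\,\chi(\lambda\mathbf k^\top w+c_{\mathbf k}-4l)\Big\}^2dw\le\frac C\lambda\sum_{\mathbf k,l}b_{\mathbf k,l}^2 ,$$
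*where $C$ depends only on $m$ and $\chi$.*

*Proof.* Call the inner sum $F$. Let $g$ be supported in $[0,1]^m$ with $\|g\|_{L_2}=1$, and put $B_{\mathbf k}(\xi)=\sum_lb_{\mathbf k,l}e^{-4\mathrm il\xi}$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\int Fg\Big|^2\le\Big(\sum_{\mathbf k}\int|\widehat\chi|\,|B_{\mathbf k}|^2d\xi\Big)\Big(\sum_{\mathbf k\ne0}\int|\widehat\chi(\xi)|\,|\widehat g(\lambda\xi\mathbf k)|^2d\xi\Big).$$
By Parseval's identity on each period of $B_{\mathbf k}$, the first factor is at most $C\sum b_{\mathbf k,l}^2$.

For the second factor, partition $\mathbb R^m$ into unit cubes $E=E_1\times\dots\times E_m$. Since $g$ is supported in the unit cube, all derivatives of $\widehat g$ of order at most $m$ have bounded $L_2$ norm. The Sobolev inequality on each cube then gives $\sum_E\sup_E|\widehat g|^2\le C$. It suffices to prove, for every $E$, that
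$$\int|\widehat\chi(\xi)|\;\#\{\mathbf k\ne0:\lambda\xi\mathbf k\in E\}\,d\xi\le C/\lambda.\tag{10}$$

Some coordinate of $\mathbf k$ is nonzero, and each other coordinate has at most $1+1/|\xi|$ possible values. Also $|\widehat\chi(\xi)|(1+1/|\xi|)^{m-1}\le C\phi(\xi)$, where $\phi(\xi)=\min(|\xi|,1/|\xi|)$. So the left side of (10) is at most
$$C\sum_{i=1}^m\sum_{k\ne0}\int\phi(\xi)\,\mathbb I(\lambda\xi k\in E_i)\,d\xi=\frac C\lambda\sum_{i=1}^m\int_{E_i}\sum_{k\ne0}\frac1{|k|}\phi\Big(\frac u{\lambda k}\Big)du .$$
For every $y>0$, splitting the sum at $k=y$ shows that $\sum_{k\ge1}k^{-1}\phi(y/k)\le3$. This proves (10), and the lemma follows by duality. ∎

### B.2 Proof of Theorem 3

**Step 1: parameters.** Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $0\le\varphi\le1$. Put $\epsilon=C_1\delta$, where $C_1^2=32/\int\varphi^2$. In this proof, $h$ is the dyadic number in $[\epsilon^{1/s},2\epsilon^{1/s})$. For the $h^{-d}$ cells $I_j$, let $\varphi_j(x)=\varphi\{(x-x_j)/h\}$. Define
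$$\ell=\log(1/\delta),\qquad\lambda=C_2nh^d\epsilon^2,\qquad\rho=C_3\underline r,\qquad Q=\Big\lceil\frac{\underline r^4}{\delta^2\ell}\Big\rceil .$$
The constants $C_2,C_3\ge1$ are chosen below, and $\delta_0$ is chosen last. We have $\Lambda\le\lambda\le C\Lambda$ and $\delta^{1/2}\le\underline r\le\delta^{2/(m+4)}$. In particular, $\epsilon\le\rho\le1$ for small $\delta$.

Consider the grid of slopes
$$\{(\lambda\rho/h)\mathbb Z^d\times\lambda\rho\,\mathbb Z^p\}\cap[0,1]^m .$$
It has at least $\max\{1,(\lambda\rho)^{-p},h^d(\lambda\rho)^{-m}\}$ points. The three cases of (3) give $\underline r^4/\delta^2=1$, $(\Lambda\underline r)^{-p}$ and $\delta^{d/s}(\Lambda\underline r)^{-m}$, respectively. So the grid has at least $c\,\underline r^4/\delta^2$ points. For small $\delta$, it therefore contains a set $\mathcal V$ of $Q$ points. Note that
$$Q\ge2\quad\Longrightarrow\quad\lambda\rho\le1.\tag{11}$$

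Let $\Theta$ be the set of affine functions $t(w)=4\rho l+\mathbf v^\top w$, with $\mathbf v\in\mathcal V$ and integer $0\le l<1/\rho$. Their values lie in $[0,m+4]$. The number of pairs $(j,t)$ is
$$K=h^{-d}|\Theta|\ge h^{-d}Q/\rho\ge c\,n_\delta\underline r^3/\ell .$$
Also $K\le\delta^{-C}$, and $K\to\infty$ as $\delta\to0$. We prove that $S\ge K/3$.

**Step 2: the first group.** For $\mathbf a\in\{-1,1\}^K$, define
$$F_{\mathbf a}(w,y)=\epsilon\sum_j\varphi_j(x)\sum_{t\in\Theta}a_{j,t}\,\chi\Big(\frac{y-t(w)}\rho\Big).$$
At any point at most $Q$ terms are nonzero, one for each slope. For $i\le2$, the function $\partial_y^iF_{\mathbf a}$ is supported in a fixed compact set and is $\delta^{-C}$-Lipschitz. By Hoeffding's inequality and a union bound over a net, at least half of all sign vectors satisfy
$$\sup|\partial_y^iF_{\mathbf a}|\le C\epsilon\rho^{-i}\min(Q,\sqrt{Q\ell}),\qquad i=0,1,2,$$
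with $C$ independent of $C_3$. Call this set of sign vectors $\mathcal A$.

Treating $Q=1$ and $Q\ge2$ separately shows that $\delta\min(Q,\sqrt{Q\ell})\le2\underline r^2$. For any prescribed $c_1\in(0,1)$, a large $C_3$ therefore ensures
$$\sup|\partial_y^iF_{\mathbf a}|\le c_1\rho^{2-i}\qquad(i=0,1,2,\ \mathbf a\in\mathcal A).\tag{12}$$

Fix a bounded positive density $f_0$ that has Gaussian tails and is constant on $J=[-3,m+7]$. Let
$$L(u)=\int\psi(y-u)f_0(y)\,dy,\qquad\kappa=1-L'.$$
The second derivative of $\psi$ is a point mass of size $4\tau-2$ at zero. Hence $L''=(4\tau-2)f_0$ is constant on $J$, and $\kappa$ is affine there. Also $1\le\kappa\le3$.

Let $W$ be uniform, and let the label be an independent fair coin. In group 1, give $Y$ the conditional density
$$f_{\mathbf a}(y\mid w)=f_0(y)+\frac{\partial_y^2\{\kappa(y)F_{\mathbf a}(w,y)\}}{4\tau-2}.$$
The perturbation is supported in $J$ and integrates to zero. By (12) with $c_1$ small, $f_0/2\le f_{\mathbf a}\le2f_0$. Two integrations by parts give
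$$\int\psi(y-u)f_{\mathbf a}(y\mid w)\,dy=L(u)+\kappa(u)F_{\mathbf a}(w,u).\tag{13}$$

**Step 3: the second group.** Fix $\theta\in\Theta$. We make the pooled expectile equal to
$$y^*(w)=\theta(w)+\Delta(x),\qquad\Delta=\epsilon\sum_ja_{j,\theta}\varphi_j .$$
This has the form $\mathbf z^\top\boldsymbol\beta^*(x)$, where $\beta_0^*(x)=\theta(x,0)+\Delta(x)$ and the other components are constant. We have $\|\Delta\|_{H^s}\le C\epsilon h^{-s}\le C$. This follows from disjointness of the supports for integer orders, and from interpolation for other orders.

Define
$$\mu(w)=\Delta(x)-L(y^*)-\kappa(y^*)F_{\mathbf a}(w,y^*).$$
In group 2, draw $V\sim N(\mu(W),1)$. Independently draw $D$ uniform on $[2,3]$ and a fair coin. According to the coin, define $\Gamma$ by
$$\psi(\Gamma)=2\max(V,0)+D\qquad\text{or}\qquad\psi(\Gamma)=2\min(V,0)-D,$$
and set $Y=\theta(W)+\Gamma$.

Then $\mathbb E\{\psi(\Gamma)\mid W\}=\mu(W)$ and $\mathbb E\{2\eta(\Gamma)\mid W\}=1$. Since $|\Gamma|\ge1>|\Delta|$, we have $\psi(\Gamma-\Delta)=\psi(\Gamma)-2\eta(\Gamma)\Delta$. The expected score of group 2 at $y^*$ is therefore $\mu-\Delta$. This is the negative of (13) at $u=y^*$, so the pooled law satisfies (1) exactly.

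The pooled conditional density is positive and bounded. Its tails are uniformly sub-Gaussian, because $\mu$ is bounded. Thus the pooled law belongs to $\mathcal P$ when $A$ is large.

**Step 4: what the second group reveals.** Let $F^\theta_{\mathbf a}$ be the part of $F_{\mathbf a}$ that comes from functions $t$ whose slope differs from that of $\theta$. On the strip $|y-\theta(w)|\le\rho$, the term for $\theta$ equals $\Delta$, and the other terms of the same slope vanish. So $F_{\mathbf a}=\Delta+F_{\mathbf a}^\theta$ on this strip, which contains $y^*$. Since $L$ is quadratic on $J$,
$$\Delta-L(y^*)-\kappa(y^*)\Delta=-L(y^*)+L'(y^*)\Delta=-L(\theta)+\tfrac12L''\Delta^2=:\mu^0_\theta .$$
The function $\mu_\theta^0$ does not depend on $\mathbf a$, because $\Delta^2=\epsilon^2\sum_j\varphi_j^2$.

Define $\mathbf r_\theta(w)\in\mathbb R^K$ by $\mathbf r_\theta(w)^\top\mathbf a=-\kappa(\theta(w))F^\theta_{\mathbf a}(w,\theta(w))$. By (12), $|\partial_y(\kappa F^\theta_{\mathbf a})|\le C\rho$ on the strip. Hence
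$$\mu(w)=\mu_\theta^0(w)+\mathbf r_\theta(w)^\top\mathbf a+q_{\theta,\mathbf a}(w),\qquad|q_{\theta,\mathbf a}|\le C\epsilon\rho.\tag{14}$$
If $Q=1$, both $\mathbf r_\theta$ and $q_{\theta,\mathbf a}$ vanish.

On cell $j$, use the coordinates $\bar w=((x-x_j)/h,z)\in[0,1]^m$. For the functions $t$ that enter $F_{\mathbf a}^\theta$, the argument $\{\theta(w)-t(w)\}/\rho$ has the form $\lambda\mathbf k^\top\bar w+c_{j,\mathbf k}-4l$. Here $\mathbf k\ne0$ is an integer vector that identifies the slope of $t$. Applying Lemma 5 in each cell gives
$$n\,\big\|\mathbb E\,\mathbf r_\theta(W)\mathbf r_\theta(W)^\top\big\|\le\frac{Cn\epsilon^2h^d}\lambda=\frac C{C_2}\le\frac1{32e},$$
where the last inequality fixes $C_2$. In addition, $\|\mathbf r_\theta(w)\|^2\le C\epsilon^2Q\le\delta^c$ for small $\delta$.

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $K\times K$ matrices have norms at most $b$, and that the mean of their sum has norm at most $u/(2e)$. Then their sum has norm at least $u$ with probability at most $K2^{-u/b}$.

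Let $\mathbf R_\theta$ be the matrix with rows $\mathbf r_\theta(W_i)^\top$, for $i$ in group 2. Take $u=1/16$ and apply a union bound over $\theta$. For small $\delta$, the event
$$\mathcal E=\{\|\mathbf R_\theta\|^2\le1/16\text{ for all }\theta\in\Theta\}$$
then has probability at least $1/2$.

**Step 5: recovering the signs.** Suppose that an $S$-bit algorithm has risk at most $\delta^2$ on all grouped streams. From its output on the instance $(\mathbf a,\theta)$, define
$$\widehat a_{j,\theta}=\operatorname{sign}\int\{\widehat\beta_0(x)-\theta(x,0)\}\varphi_j(x)\,dx .$$
A wrong sign forces squared error at least $\epsilon^2h^d\int\varphi^2=32\delta^2h^d$ on $I_j$. For each instance, the expected fraction of wrong signs is thus at most $1/32$.

Let $\mathbf a$ be uniform on $\mathcal A$. Let $\mathcal G$ consist of the labels, the seed, and the covariates, variables $D$ and coins of group 2. The law of $\mathcal G$ does not depend on $(\mathbf a,\theta)$, and $\mathcal G$ determines $\mathcal E$. We can therefore fix a value of $\mathcal G$ in $\mathcal E$ for which the error probability, averaged over all $K$ pairs $(j,\theta)$, is at most $1/16$. Everything below is conditional on this value.

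Let $M$ be the state of the algorithm after group 1. Its law depends on $\mathbf a$ but not on $\theta$. Let $\mathbf V_\theta$ collect the Gaussian variables $V$ of group 2. The output is a function of $(M,\theta,\mathbf V_\theta)$.

**Step 6: coupling the second groups.** We realize the instances for all $\theta$ on one probability space, with the same $\mathbf a$ and $M$. Independently of $(\mathbf a,M)$, draw independent vectors
$$\boldsymbol\xi\sim N(0,8\mathbf I_K),\qquad\boldsymbol\xi_\theta\sim N(0,\mathbf I-8\mathbf R_\theta\mathbf R_\theta^\top)\quad(\theta\in\Theta).$$
Because $\mathcal E$ holds, the covariance of each $\boldsymbol\xi_\theta$ is at least $\mathbf I/2$. Put $\widetilde{\mathbf a}=\mathbf a+\boldsymbol\xi$ and
$$\mathbf V_\theta=\boldsymbol\mu_\theta^0+\mathbf R_\theta\widetilde{\mathbf a}+\mathbf q_{\theta,\mathbf a}+\boldsymbol\xi_\theta ,$$
where $\boldsymbol\mu_\theta^0$ and $\mathbf q_{\theta,\mathbf a}$ contain the values at the covariates of group 2. The vector $\mathbf R_\theta\boldsymbol\xi+\boldsymbol\xi_\theta$ is standard Gaussian. By (14), each triple $(\mathbf a,M,\mathbf V_\theta)$ therefore has the correct law.

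Mutual information is at most the mean Kullback–Leibler divergence from any reference law. With reference $N(0,8\mathbf I_K)$, this gives $I(\mathbf a;\widetilde{\mathbf a})\le K/16$. Taking as reference the law of the $\mathbf V_\theta$ given $\widetilde{\mathbf a}$ with $\mathbf q_{\theta,\mathbf a}$ deleted, we get
$$I\big(\mathbf a;(\mathbf V_\theta)_\theta\mid\widetilde{\mathbf a}\big)\le\sum_\theta\mathbb E\|\mathbf q_{\theta,\mathbf a}\|^2 .$$
The right side is zero if $Q=1$. If $Q\ge2$, then (11) and (14) bound it, for small $\delta$, by
$$C|\Theta|n\epsilon^2\rho^2\le CK\lambda\rho^2\le CK\rho\le K/16 .$$
Since $M$ takes at most $2^S$ values, the chain rule and data processing yield
$$I(\mathbf a;\widehat{\mathbf a})\le S\log2+K/8.\tag{15}$$

On the other hand, the entropy of $\mathbf a$ is at least $(K-1)\log2$. The binary entropy of $1/16$ is less than $1/4$. Fano's inequality in each coordinate, together with concavity of the entropy, gives
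$$I(\mathbf a;\widehat{\mathbf a})\ge(K-1)\log2-K/4.\tag{16}$$
By (15) and (16), $(S+1)\log2\ge K(\log2-3/8)$. For large $K$, this gives $S\ge K/3$. ∎

**Lower bound in Proposition 2.** Take $\beta_0^*=\epsilon\sum_ja_j\varphi_j$ with $K=h^{-d}$ uniform signs, and set the other components to zero. Let $W$ be uniform and the noise Gaussian, shifted to have $\tau$-expectile zero. Decode the signs as in Step 5, and fix a seed for which the mean error fraction is at most $1/32$. Then (16) holds. The output is a function of the final state, so $I(\mathbf a;\widehat{\mathbf a})\le S\log2$. Hence $S\ge ch^{-d}\ge c\delta^{-d/s}$. ∎

### B.3 Proof of Theorem 4

By Theorems 1 and 3, it suffices to show that $\overline r\le C\underline r$ and to evaluate $n_\delta\overline r^{\,3}$.

In part 1, $\Lambda$ is constant. Then $n_\delta$ has order $n$, and both $\overline r$ and $\underline r$ have order $n^{-\omega}$.

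In part 2, the condition on $\Lambda$ says exactly that $\overline r=\delta^{1/2}$. This is at most $\underline r$.

For part 3, the second term of (2) is at most $\delta^{1/2}$ when $p=0$, and it equals the second term of (3) when $p=1$. The third term of (2) is a weighted geometric mean of its second term and $\delta^{1/s}$. If $s\le2$, it is therefore at most the larger of the first two terms. If $p=0$ and $d=1$, it equals the third term of (3). In every case $\overline r\le\underline r$. ∎
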